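# Closedness of Infinite Dimensional Parameter Spaces and the Existence of Consistent Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the parameter spaces on which point identification guarantees that some pointwise consistent estimator exists. A Borel subset of a complete separable metric space has this property, for all models with uniformly bounded Lipschitz moment functions, if and only if it is $\sigma$-compact. The same condition is necessary and sufficient in the nonparametric instrumental variables model with finite error variance and an integrable envelope, when the parameter space is a compactly embedded Borel linear space of continuous functions. For Banach spaces it says that the closure of a ball stays inside the space. If it holds, the structural function can be estimated in every separable, lower semicontinuous norm. If it fails, no linear functional other than multiples of the mean can be estimated, even with a smooth first stage. We also give two impossibility results for a known first stage. One concerns Sobolev sup-norm balls. The other shows that, for a family of normal mixture first stage errors, every subexponentially weighted Sobolev space admits a consistent estimator, but no estimator works for all such weights.

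**JEL classification:** C13, C14, C26

**Keywords:** Consistency, Identification, Compactness, Weight Functions, Nonparametric Instrumental Variables

## 1 Introduction

Since Wald (1949), consistency has usually been derived from identification, continuity, and compactness. When the parameter is a function, compactness comes from bounding a strong norm and measuring distance in a weaker one, as in Gallant and Nychka (1987) and Newey and Powell (2003). Freyberger and Masten (2015) divide this argument into two steps. A compact embedding shows that the ball has compact closure, and a closedness result shows that the ball equals its closure. They find that the second step fails for Sobolev sup-norm balls, because a limit of differentiable functions can have a kink. They suggest working with the closure in that case.

These are sufficient conditions for particular estimators. Moreover, working with the closure means assuming identification in the closure. Suppose a researcher can only establish identification in the original parameter space. Is there some other estimator which is consistent?

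We show that in general there is not, and we find the exact condition on the parameter space. Our negative results apply to every estimator. They concern ordinary pointwise consistency, with no requirement of uniformity or of a rate.

We first consider general moment models on a Borel subset $\Theta$ of a complete separable metric space. Every identified model with uniformly bounded Lipschitz moment functions has a consistent estimator if and only if $\Theta$ is $\sigma$-compact, that is, a countable union of compact sets. These are exactly the spaces which carry a finite penalty function with compact sublevel sets. Hence no consistency theorem for this class of models can cover more parameter spaces than penalization already does.

The model which proves necessity is artificial, so we next turn to nonparametric instrumental variables (NPIV). The parameter space is now a Borel linear space of continuous functions. We maintain compact embedding and mild moment conditions, so that only closedness is in question. There are two possibilities. If the space is $\sigma$-compact, the structural function can be estimated in every separable, lower semicontinuous norm. For Sobolev $L_2$ spaces this includes the strong norm itself. If the space is not $\sigma$-compact, then no linear functional of the structural function can be estimated, apart from multiples of its mean. This is so even when the first stage is infinitely smooth and the reduced form error is normal. A Banach space falls in the second case as soon as the closure of its unit ball contains one function from outside the space.

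We then show that these problems can persist when the first stage is known. For each Sobolev sup-norm ball with at least one derivative, we construct one smooth first stage under which the function is identified but its value at a given point cannot be estimated. We also characterize estimability on intersections of Hilbert spaces.

Our application concerns the choice of weight function on an unbounded domain. Let $X=Z+V$, where $Z$ has a positive density and $Z$ and $V$ are independent with exponential moments. Identification among functions of subexponential growth depends on the real zeros of the characteristic function of $V$. Estimation without choosing a weight depends on its complex zeros. The two conditions differ for many mixtures of three normal distributions. For these first stages any subexponential weight yields a consistent estimator, but the researcher has to commit to one.

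The negative results share one mechanism. Call a point of the closure *missing* if it is not in the parameter space. Suppose the moment conditions are solved by a missing point $q$ and by a distant parameter $h$. The model is identified, and a consistent estimator must converge to $h$. But parameters near $q$ can generate almost the same data. One such pair only rules out uniform consistency. A dense supply of them rules out pointwise consistency, by the Baire category theorem. A theorem of Hurewicz provides the missing points whenever $\sigma$-compactness fails, and our work is to build identified models around them.

Several literatures are related. Le Cam and Schwartz (1960) give an abstract criterion for consistent estimability in a given model, and our lemma 2 is a version of its necessity half. Dembo and Peres (1994) give a related criterion for testing. Chen and Pouzo (2012) prove consistency in conditional moment models using penalties with compact sublevel sets. Our positive result combines their approach with the renorming device of Kadec (see Davis and Johnson 1973), and the converses are our main contribution. The model behind our general converse resembles the closed choice problem in computable analysis (Brattka, de Brecht, and Pauly 2012). Santos (2012) proves closedness for Sobolev $L_2$ balls. The negative NPIV results of Canay, Santos, and Shaikh (2013) and Deaner (2019) concern testing and misspecification, and do not preclude pointwise consistency under correct specification. Bennett et al. (2023) use the word closedness for an unrelated property of the first stage.

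The closest earlier work is on deterministic inverse problems with a known injective operator on a separable Banach space. Ostrovskii (2002) surveys the results of Vinokurov, Petunin, Plichko, Saint-Raymond, Davis, and Lindenstrauss. They imply that every such inverse can be regularized, in the norm of the space, if and only if the space has finite codimension in its bidual. Menikhes (1978) gives a smooth kernel whose inverse on the continuous functions cannot be regularized. Our theorem 4 is a statistical relative of his example, for a bounded parameter space and a scalar target. Our theorem 3 differs from that theory in three ways. The operator is unknown, the space need not be Banach, and a single missing direction makes every nontrivial linear functional inestimable.

Section 2 gives definitions. Sections 3, 4, and 5 treat general moment models, NPIV with an unknown first stage, and NPIV with a known first stage. Section 6 contains the application and section 7 concludes. All proofs are in the appendix.

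## 2 Estimators and parameter spaces

The data $W_1,\dots,W_n$ are iid from a distribution $P$ in a model $\mathcal P$. A parameter $\theta(P)$ takes values in a metric space. An *estimator* is a sequence of Borel measurable functions $\widehat\theta_n$ of the data. It is *consistent* if $\widehat\theta_n\to\theta(P)$ in probability for each $P\in\mathcal P$. The parameter is *estimable* if such an estimator exists.

Let $\mathcal D\subseteq\mathbb R^{d_x}$ be open and nonempty. Let $C(\mathcal D)$ be the continuous functions on $\mathcal D$, with the topology of uniform convergence on compact subsets. This space is separable and completely metrizable. For sets of functions, the terms closed, compact, and Borel refer to this topology.

**Assumption 1** (Compact embedding)**.** $(\mathscr H,\|\cdot\|_s)$ is a Banach space of continuous functions on $\mathcal D$ whose unit ball has compact closure in $C(\mathcal D)$.

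Under assumption 1 the *envelope* $\bar g(x)=1+\sup\{|g(x)|:\|g\|_s\le1\}$ is finite and continuous. For any continuous weight $\mu:\mathcal D\to(0,\infty)$, the assumption holds for the three kinds of spaces studied by Freyberger and Masten (2015):

- The Sobolev $L_2$ space $\mathscr W_{m,2,\mu}$ with $m>d_x/2$, where $\|g\|_{m,2,\mu}^2=\sum_{|\lambda|\le m}\int|\nabla^\lambda g|^2\mu\,dx$.
- The Hölder space $\mathscr C_{m,\infty,\mu,\alpha}$ with $m\ge0$ and $\alpha\in(0,1]$, normed by the usual $C^{m,\alpha}$ norm of $\mu g$.
- The Sobolev sup-norm space $\mathscr C_{m,\infty,\mu}$ with $m\ge1$. It consists of the $m$ times continuously differentiable functions for which $\|g\|_{m,\infty,\mu}=\max_{|\lambda|\le m}\sup_x|\nabla^\lambda g(x)|\mu(x)$ is finite.

Given compact embedding, $\sigma$-compactness is a closedness condition.

**Proposition 1.** Suppose assumption 1 holds. Then $\mathscr H$ is $\sigma$-compact if and only if the closure of its unit ball is contained in $\mathscr H$. If $\mathscr H$ is a Hilbert space, then the ball $\{g:\|g\|_s\le 1\}$ is closed.

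## 3 General moment models

Let $(\Theta,d)$ be a metric space. Let $\rho_j(w,\theta)$, $j\ge1$, be measurable in $w$ and continuous in $\theta$. We say that $P$ *identifies* $\theta_0$ if $\theta_0$ is the only solution in $\Theta$ of
$$\mathbb E\rho_j(W,\theta)\le0\quad\text{for all }j.\tag{1}$$
Moment equalities are pairs of inequalities. Minimizing $\mathbb E\,m(W,\theta)$, for a bounded continuous criterion $m$ on a separable space, corresponds to $\rho_j=m(w,\theta)-m(w,\theta_j)$ with $\{\theta_j\}$ dense.

If $\Theta$ is the union of compact sets $K_1\subseteq K_2\subseteq\cdots$, then $R(\theta)=\min\{r:\theta\in K_r\}$ has compact sublevel sets. Any finite nonnegative function $R$ with that property can be used below. The consistency metric $d_c$ may be much stronger than $d$.

**Theorem 1** (Sufficiency)**.** Let $R:\Theta\to[0,\infty)$ have $d$-compact sublevel sets. Let $d_c$ be a metric under which $\Theta$ is separable, and suppose $d_c(\cdot,\theta)$ is $d$-lower semicontinuous for each $\theta$. Then there is an estimator such that $d_c(\widehat\theta_n,\theta_0)\xrightarrow{p}0$ under every $P$ which satisfies the following.

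1. $\mathbb E\sup_{R(\theta)\le r}|\rho_j(W,\theta)|<\infty$ for all $j$ and $r$.
2. $P$ identifies $\theta_0$.
3. $\sup_j\mathbb E\rho_j(W,\theta_0)^2<\infty$.

Let $\{\tau_i\}$ be $d_c$-dense. The estimator approximately minimizes
$$\operatorname{pen}(\theta)=R(\theta)+\sum_{i\ge1}2^{-i}\min\{d_c(\theta,\tau_i),1\}\tag{2}$$
over the set
$$S_n=\Big\{\theta\in\Theta:\frac1n\sum_{i=1}^n\rho_j(W_i,\theta)<n^{-1/4}\text{ for all }j\le\log n\Big\}.$$
The first term in (2) gives convergence under $d$, and the second upgrades it to convergence under $d_c$. We use this estimator to prove existence and make no claim about its computation.

**Theorem 2** (Necessity)**.** Let $\Theta$ be a Borel subset of a complete separable metric space with metric $d$. Suppose $\Theta$ is not $\sigma$-compact. Then there are a countable sample space and one moment function $\rho(w,\theta)\in[0,1]$, with Lipschitz constant one in $\theta$, such that no estimator is $d$-consistent at every $P$ which identifies a point of $\Theta$.

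**Corollary 1.** For a nonempty Borel subset $\Theta$ of a complete separable metric space, the following are equivalent.

1. $\Theta$ is $\sigma$-compact.
2. For every uniformly bounded sequence of continuous moment functions, some estimator is $d$-consistent at every $P$ which identifies a point of $\Theta$.
3. The same is true for every uniformly bounded sequence of Lipschitz moment functions.

The corollary concerns all moment models at once. A particular model may have enough structure to be estimable on other spaces, and one might hope that linearity suffices. The next section shows that it does not.

## 4 Instrumental variables with an unknown first stage

Consider the model
$$Y=g_0(X)+U,\qquad\mathbb E(U\mid Z)=0,\qquad\mathbb E(U^2)<\infty,\tag{3}$$
where $X$ takes values in $\mathcal D$ and $Z$ is a random vector. We call the distribution of $(X,Z)$ the *first stage* and write $Tg(z)=\mathbb E(g(X)\mid Z=z)$.

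Let $\mathscr H$ satisfy assumption 1 and let $\mathscr F\subseteq\mathscr H$ be a linear subspace, possibly $\mathscr H$ itself. Let $\mathcal P(\mathscr F)$ be the set of distributions such that $\mathbb E\bar g(X)<\infty$, equation (3) holds for some $g_0\in\mathscr F$, and $T$ is injective on $\mathscr F$. The last condition is identification within the parameter space, as in assumption 1 of proposition 14 in Freyberger and Masten (2015).

Our counterexamples lie in a regular submodel. Fix any distribution $\nu$ on $\mathcal D$ with a smooth positive density and $\int\bar g^2d\nu<\infty$. A first stage is *smooth* if:

- $X\sim\nu$ and $Z$ is uniform on $(0,1)$;
- the density of $(X,Z)$ with respect to the product of these marginals lies in $[1/2,3/2]$ and has bounded derivatives of every order.

Additional independent instruments would change nothing. Let $\mathcal P_\nu(\mathscr F)$ contain the members of $\mathcal P(\mathscr F)$ which have a smooth first stage and satisfy
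$$Y=Tg_0(Z)+\epsilon,\qquad\epsilon\sim\mathcal N(0,1)\text{ independent of }(X,Z).\tag{4}$$

**Theorem 3** (Closedness and estimability)**.** Suppose assumption 1 holds. Let $\mathscr F$ be a linear subspace of $\mathscr H$ which is Borel in $C(\mathcal D)$.

1. Suppose $\mathscr F$ is $\sigma$-compact. Let $\|\cdot\|_c$ be a norm on $\mathscr F$ which is lower semicontinuous in the topology of $C(\mathcal D)$. Then $g_0$ is $\|\cdot\|_c$-estimable on $\mathcal P(\mathscr F)$ if and only if $\mathscr F$ is $\|\cdot\|_c$-separable.
2. Suppose $\mathscr F$ is not $\sigma$-compact. Let $\psi$ be any linear functional on $\mathscr F$ which is not a multiple of $g\mapsto\int g\,d\nu$. Then $\psi(g_0)$ is not estimable, even on $\mathcal P_\nu(\mathscr F)$. In particular, $g_0$ is not estimable in any norm.

The exception in part 2 is unavoidable, since $\int g_0\,d\nu=\mathbb E(Y)$. Table 1 applies the theorem to common spaces, with an arbitrary continuous positive weight.

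| | $\mathscr F$ | $\sigma$-compact? | Estimable in some norm? | Estimable in its own norm? |
|---|---|---|---|---|
| (1) | $\mathscr W_{m,2,\mu}$, $m>d_x/2$ | Yes | Yes | Yes |
| (2) | $\mathscr C_{m,\infty,\mu,\alpha}$ | Yes | Yes | No |
| (3) | $\mathscr C_{m,\infty,\mu}$, $m\ge1$ | No | No | No |
| (4) | $\bigcap_{m\ge1}\mathscr C_{m,\infty,\mu}$ | No | No | Not applicable |

Table 1

In rows (1)–(3), a consistent estimator exists in exactly those cases where Freyberger and Masten (2015) find that balls are closed. Row (1) shows that one need not give up derivatives or change the weight to obtain consistency. Row (4) shows that more smoothness does not repair a failure of closedness.

The spaces in rows (3) and (4) can be subsets of the space in row (2). There is no contradiction, because a smaller parameter space is identified under more first stages. Assuming injectivity on a $\sigma$-compact linear space containing $\mathscr F$ excludes the troublesome ones.

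## 5 Instrumental variables with a known first stage

The proof of theorem 3 varies the first stage and uses functions of large norm. For Sobolev sup-norm spaces, neither is needed.

**Theorem 4** (Sobolev sup-norm balls)**.** Let $\mathscr H=\mathscr C_{m,\infty,\mu}$ with $m\ge1$ and $\mu$ continuous and positive. Let $x_0\in\mathcal D$, $B>0$, and $\Theta=\{g\in\mathscr H:\|g\|_{m,\infty,\mu}\le B\}$. There is a smooth first stage with the following properties.

1. $T$ is injective on the set of all $m$ times continuously differentiable functions in $L_2(\nu)$.
2. In the model given by this first stage, equation (4), and $g_0\in\Theta$, the value $g_0(x_0)$ is not estimable.

Another source of missing points is a requirement that infinitely many norms be finite. For such spaces we can decide estimability for each first stage separately.

**Theorem 5** (Intersections)**.** Let $\mathscr H_1\supseteq\mathscr H_2\supseteq\cdots$ be separable Hilbert spaces with norms $\|\cdot\|_k$ and continuous inclusions. Suppose $\mathscr H_1$ satisfies assumption 1 and $\mathscr F=\bigcap_k\mathscr H_k$ is $\|\cdot\|_k$-dense in each $\mathscr H_k$. Fix a first stage such that $\mathbb E\bar g(X)^2<\infty$ and $T$ is injective on $\mathscr F$. Consider model (3) with $g_0\in\mathscr F$, and let $N_k=\{g\in\mathscr H_k:Tg=0\}$.

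1. $g_0$ is estimable as an element of $(\mathscr H_1,\|\cdot\|_1)$ if and only if $N_k=\{0\}$ for some $k$.
2. If a continuous linear functional $\psi$ on $\mathscr H_1$ is not identically zero on any $N_k$, then $\psi(g_0)$ is not estimable.

Thus the function can be estimated only if finitely many of the restrictions already identify it.

## 6 Application: choosing the weight function

When $X$ has full support, the weight $\mu$ determines how fast $g_0$ may grow. A researcher might prefer to leave it unspecified and assume only that growth is slower than exponential. Call a continuous weight $\mu:\mathbb R\to(0,1]$ *subexponential* if $\log\mu(x)/|x|\to0$ as $|x|\to\infty$. Examples are $(1+x^2)^{-\delta}$ with $\delta>0$ and $\exp(-|x|^{1/2})$. Define
$$\mathscr F_{\rm sub}=\bigcup_{\mu\text{ subexponential}}\mathscr W_{1,2,\mu}.$$

**Assumption 2.** $X=Z+V$, where $Z$ and $V$ are independent scalar random variables, $Z$ has a positive density on $\mathbb R$, and $\mathbb Ee^{a_0|Z|}+\mathbb Ee^{a_0|V|}<\infty$ for some $a_0>0$.

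Let $M(s)=\mathbb Ee^{sV}$ for complex $s$ with $|\operatorname{Re}s|<a_0$.

**Theorem 6** (Unspecified weights)**.** Consider model (3) with a known first stage which satisfies assumption 2.

1. $T$ is injective on $\mathscr F_{\rm sub}$ if and only if $M$ has no zero on the imaginary axis.

Suppose this condition holds.

2. For each subexponential $\mu$, there is an estimator which is $\|\cdot\|_{1,2,\mu}$-consistent for every $g_0\in\mathscr W_{1,2,\mu}$.
3. If $M$ has no zero in some strip $|\operatorname{Re}s|\le a$ with $a>0$, then one estimator is consistent in $C(\mathbb R)$ for every $g_0\in\mathscr F_{\rm sub}$. If there is no such strip, then for no $x_0\in\mathbb R$ is $g_0(x_0)$ estimable on $\mathscr F_{\rm sub}$.

Part 1 is a completeness result of the kind studied by Mattner (1993) and D'Haultfœuille (2011). Normal, Laplace, and logistic errors all have a strip without zeros. The following errors do not.

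**Example 6.1** (Normal mixtures)**.** Let $V\sim\sum_{k=1}^3\pi_k\mathcal N(m_k,\sigma^2)$, with distinct means and every $\pi_k<1/2$. Let $r=(m_3-m_1)/(m_2-m_1)$. Up to a real rescaling of $s$, the zeros of $M$ are those of $G(s)=\pi_1+\pi_2e^s+\pi_3e^{rs}$.

The $\pi_k$ are the sides of a nondegenerate triangle. So $\pi_1+\pi_2e^{i\beta}+\pi_3e^{i\gamma}=0$ has exactly two solutions $(\beta,\gamma)$ modulo $2\pi$. Hence $G$ has an imaginary zero for only countably many $r$.

Take any other irrational $r$. By Kronecker's theorem there are real $t_l$ with $(e^{it_l},e^{irt_l})\to(e^{i\beta},e^{i\gamma})$. Then $G(s+it_l)$ converges locally uniformly to $\pi_1+\pi_2e^{i\beta}e^s+\pi_3e^{i\gamma}e^{rs}$, which vanishes at $s=0$ but not identically. By Hurwitz's theorem, $G$ has zeros whose real parts tend to zero.

Thus, for all but countably many $r$, the structural function is identified in $\mathscr F_{\rm sub}$ and is estimable under each subexponential weight. Yet none of its values is estimable when the weight is left unspecified.

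## 7 Conclusion

Identification implies estimability in all bounded Lipschitz moment models on a Borel parameter space exactly when that space is $\sigma$-compact. For compactly embedded Borel linear spaces, the NPIV model alone already requires this condition. Closedness results therefore determine whether identification within the parameter space is enough for estimation. When closedness fails, one should check identification on a $\sigma$-compact space containing the parameter space, such as the span of the closure of a ball.

We have not studied rates of convergence. We have also not characterized the convex, nonlinear parameter spaces on which the NPIV model is estimable. That question is relevant under shape restrictions.

## A Preliminary lemmas

A $G_\delta$ set is a countable intersection of open sets. Countable products and $G_\delta$ subsets of completely metrizable spaces are completely metrizable. If countably many closed sets cover a nonempty completely metrizable space, one of them has an interior point. This is the Baire category theorem.

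**Lemma 1** (Hurewicz; see Kechris 1995, theorem 21.18)**.** Let $A$ be a Borel subset of a compact metric space $K$. If $A$ is not $\sigma$-compact, there is a set $C\subseteq K$, homeomorphic to the Cantor set, such that $C\setminus A$ is countable and dense in $C$.

In this case $C\cap A$ is a dense $G_\delta$ subset of $C$.

**Lemma 2.** Let $\psi:\mathcal P\to\mathbb R$ be estimable. Let $\mathcal X$ be a nonempty completely metrizable space and let $\xi\mapsto P_\xi\in\mathcal P$ be continuous in total variation. For every $\varepsilon>0$ there are a nonempty open set $\mathcal O\subseteq\mathcal X$ and a number $t$ such that $|\psi(Q)-t|\le\varepsilon$ for every $Q\in\mathcal P$ in the total variation closure of $\{P_\xi:\xi\in\mathcal O\}$.

*Proof of lemma 2.* Let $\widehat\psi_n$ be consistent. For rational $t$ and integer $N$, let $A_{t,N}$ be the set of distributions $P$ such that $P^n(|\widehat\psi_n-t|>\varepsilon)\le1/2$ for all $n\ge N$. This set is closed in total variation, because $\|P^n-Q^n\|_{TV}\le n\|P-Q\|_{TV}$. By consistency these sets cover $\mathcal P$, and $|\psi(Q)-t|\le\varepsilon$ for every $Q\in\mathcal P\cap A_{t,N}$. Their preimages are closed and cover $\mathcal X$, so one of them has nonempty interior. □

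The next proof uses the transform method of Carleman (1944).

**Lemma 3.** Suppose $\mathbb Ee^{a_0|V|}<\infty$, $0\le a<a_0$, and $M$ has no zero with $|\operatorname{Re}s|\le a$. Let $f$ be continuous, with $f(x)=O(e^{b|x|})$ for every $b>a$. If $\mathbb Ef(z+V)=0$ for all $z$, then $f=0$.

*Proof of lemma 3.* Fix $a<b'<b<a_0$. Define
$$F_+(s)=\int_0^\infty f(x)e^{-sx}dx,\qquad F_-(s)=-\int_{-\infty}^0f(x)e^{-sx}dx,\qquad A(s)=\mathbb E\int_0^Vf(x)e^{s(V-x)}dx.$$
$F_+$ is holomorphic for $\operatorname{Re}s>a$ and bounded for $\operatorname{Re}s\ge b'$, and symmetrically for $F_-$. On the strip $|\operatorname{Re}s|<b$, the inner integral in $A$ is at most a constant times $|V|e^{b|V|}$. So $A$ and $M$ are bounded and holomorphic there.

Multiply $\mathbb Ef(z+V)=0$ by $e^{-sz}$ and integrate over $z>0$. Fubini's theorem gives $MF_+=A$ for $a<\operatorname{Re}s<b$. Integrating over $z<0$ gives $MF_-=A$ for $-b<\operatorname{Re}s<-a$. Since $A/M$ has no pole with $|\operatorname{Re}s|\le a$, the functions $F_+$, $F_-$, and $A/M$ are restrictions of one entire function $\Phi$.

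Map the strip $|\operatorname{Re}s|<b$ onto the unit disk by $\zeta=\tan(\pi s/(4b))$. There $\Phi$ is holomorphic and is a quotient of bounded holomorphic functions. So the averages of $\log^+|\Phi|$ over circles centered at zero are bounded (Duren 1970, theorem 2.1). By subharmonicity, $\log|\Phi|\le C_1/(1-|\zeta|)$.

For $|\operatorname{Re}s|\le b'$ we have $1-|\zeta|\ge c\,e^{-\pi|\operatorname{Im}s|/(2b)}$ for some $c>0$. Hence
$$\log|\Phi(s)|\le C_2\,e^{\pi|\operatorname{Im}s|/(2b)}$$
on this narrower strip, and $\Phi$ is bounded on its two edges. Because $\pi/(2b)<\pi/(2b')$, the Phragmén–Lindelöf theorem (Rudin 1987, theorem 12.9) shows that $\Phi$ is bounded inside it as well.

So $\Phi$ is constant, by Liouville's theorem. The constant is zero since $F_+(s)\to0$ as $s\to+\infty$. Uniqueness of Laplace transforms gives $f=0$. □

*Proof of proposition 1.* Let $\mathcal B$ be the unit ball. If $\overline{\mathcal B}\subseteq\mathscr H$, then $\mathscr H=\bigcup_rr\overline{\mathcal B}$ is $\sigma$-compact. Conversely, let $\mathscr H=\bigcup_rK_r$ with each $K_r$ compact. Each $K_r$ is $\|\cdot\|_s$-closed, so one of them contains a ball $g+\delta\mathcal B$. It then contains $g+\delta\overline{\mathcal B}$, and so $\overline{\mathcal B}\subseteq\mathscr H$.

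In a Hilbert space, every sequence in $\mathcal B$ has a subsequence which converges weakly to a point of $\mathcal B$. Point evaluations are continuous linear functionals, so the subsequence converges pointwise to the same limit. Hence $\mathcal B$ is closed. □

## B Proofs of theorems 1 and 2

*Proof of theorem 1 (Sufficiency).*

1. **Define the estimator.** $\Theta$ is $d$-separable, so the graph of pen is a separable subset of $\Theta\times\mathbb R$. Choose a sequence $\Theta_0\subseteq\Theta$ whose points give a dense subset of this graph. Since $S_n$ is open, pen has the same infimum over $S_n\cap\Theta_0$ as over $S_n$. Let $\widehat\theta_n$ be the first element of $S_n\cap\Theta_0$ whose penalty is within $1/n$ of the infimum, or a fixed point if $S_n$ is empty. This is measurable and takes countably many values.

2. **Convergence under $d$.** Chebyshev's inequality and condition 3 give $\mathbb P(\theta_0\notin S_n)=O(n^{-1/2}\log n)$. So every subsequence has a further subsequence along which, almost surely, $\theta_0\in S_n$ eventually. It suffices to prove almost sure convergence along the latter.

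   By condition 1 and the uniform law of large numbers (van der Vaart 2000, example 19.8), almost surely each sample moment converges uniformly on each sublevel set of $R$. Its limit is continuous on that set. Fix a realization with these properties. Eventually
   $$\operatorname{pen}(\widehat\theta_n)\le\operatorname{pen}(\theta_0)+1/n.\tag{5}$$
   Thus $\widehat\theta_n$ stays in one compact sublevel set, and each of its limit points solves (1). By identification, $d(\widehat\theta_n,\theta_0)\to0$.

3. **Convergence under $d_c$.** Let $0<\varepsilon<1$ and choose $i$ with $d_c(\theta_0,\tau_i)<\varepsilon$. All terms in (2) are nonnegative and $d$-lower semicontinuous. So the sum of all terms except the $i$th is lower semicontinuous. Subtracting this sum from (5) gives
   $$\limsup_n\,\min\{d_c(\widehat\theta_n,\tau_i),1\}\le d_c(\theta_0,\tau_i)<\varepsilon.$$
   Hence $\limsup_nd_c(\widehat\theta_n,\theta_0)\le2\varepsilon$. □

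*Proof of theorem 2 (Necessity).*

1. **Find the missing points.** Let $\{\tau_i\}$ be dense in the ambient space. Give $K=[0,1]^{\mathbb N}$ the metric $\delta(u,v)=\sum_i2^{-i}|u_i-v_i|$. The map $\theta\mapsto(\min\{d(\theta,\tau_i),1\})_i$ has Lipschitz constant one and is a homeomorphism onto a $G_\delta$ subset of $K$. We may therefore regard $\Theta$ as a Borel subset of $K$.

   Take $C$ from lemma 1. Fix $q_*\in C\setminus\Theta$ and a nonempty clopen set $C_0\subseteq C$ which does not contain $q_*$. Let $\gamma=\delta(q_*,C_0)>0$.

2. **Define the model.** An observation is a pair $(j,S)$, where $j\ge1$ and $S$ is a nonempty clopen subset of $C$. There are countably many such pairs. Let $\rho((j,S),\theta)=\delta(\theta,S)$. For a decreasing sequence $\mathbf S=(S_j)$ of such sets, let $P_{\mathbf S}$ put mass $2^{-j}$ on $(j,S_j)$. Under $P_{\mathbf S}$ the solution set of (1) is $\Theta\cap\bigcap_jS_j$. If two sequences share their first $N$ terms, their distributions assign probabilities within $2^{-N}$ of each other to every event.

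3. **Apply lemma 2.** Let $\mathcal X$ be the set of pairs $(x,\mathbf S)$ with $x\in C_0\cap\Theta$ and $\bigcap_jS_j=\{x,q_*\}$. Use the product topology, with each $S_j$ ranging over a discrete space. Requiring that the sets decrease and contain $x$ and $q_*$ is a closed condition. For each $k$, requiring that some $S_j$ lie in the union of the open $1/k$-balls around $x$ and $q_*$ is an open condition. By compactness these conditions together define $\mathcal X$. So $\mathcal X$ is completely metrizable, and it is nonempty.

   Suppose a consistent estimator exists. Then $\psi=\delta(\theta_0,q_*)$ is estimable. Take $\mathcal O$ and $t$ from lemma 2 with $\varepsilon=\gamma/4$. Since $\psi\ge\gamma$ on $\mathcal X$, we have $t\ge3\gamma/4$. Fix $(x,\mathbf S)\in\mathcal O$. There are $N$ and a relatively open set $\mathcal V\subseteq C_0\cap S_N$ containing $x$ such that $\mathcal O$ contains each $(x',\mathbf S')\in\mathcal X$ with $x'\in\mathcal V$ and $S_j'=S_j$ for $j\le N$.

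4. **Obtain a contradiction.** Choose $q\in\mathcal V\setminus\Theta$, and $h\in S_N\cap\Theta$ with $\delta(h,q_*)<\gamma/4$. Continue $S_1,\dots,S_N$ to a decreasing sequence $\mathbf S^*$ with intersection $\{q,q_*,h\}$. Then $P_{\mathbf S^*}$ identifies $h$.

   For each $l\ge N$, choose $x_l\in\mathcal V\cap S_l^*\cap\Theta$ and continue $S_1^*,\dots,S_l^*$ to a sequence with intersection $\{x_l,q_*\}$. This gives points of $\mathcal O$ whose distributions converge to $P_{\mathbf S^*}$. Lemma 2 then yields $\delta(h,q_*)\ge t-\gamma/4\ge\gamma/2$, a contradiction. □

Corollary 1 follows from theorem 1 with $d_c=d$ and from theorem 2.

## C Proof of theorem 3

We first build a family of smooth first stages. Write $\langle f,g\rangle=\int fg\,d\nu$. Means are taken with respect to $\nu$.

Choose smooth compactly supported functions $\phi_i$ such that a locally integrable function orthogonal to all of them is zero. Mollifiers with rational centers and radii will do. Fix a smooth compactly supported $\phi_0$ with mean one. Let $e_i$ be a positive multiple of $\phi_i-\langle\phi_i,1\rangle\phi_0$, scaled so that its derivatives of orders $0,\dots,i$ are bounded by one. Each $e_i$ has mean zero, and
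$$\langle e_i,f\rangle=0\text{ for all }i\quad\Longrightarrow\quad f\text{ is constant}.\tag{6}$$

Let $a_1,a_2,\dots$ be smooth functions with mean zero and $|a_j|\le1$, whose derivatives of each order are bounded uniformly in $j$. Then
$$p(x,z)=1+\sum_{j\ge1}2^{-j-1}a_j(x)\cos(\pi jz)\tag{7}$$
is the density of a smooth first stage. For $f\in L_2(\nu)$,
$$Tf(z)=\langle1,f\rangle+\sum_{j\ge1}2^{-j-1}\langle a_j,f\rangle\cos(\pi jz).$$
Thus $Tf=0$ if and only if $f$ is orthogonal to $1$ and to every $a_j$.

Let $\mathcal A$ be the set of sequences $c=(c_1,c_2,\dots)$ of points in the open unit ball of $\ell_1$, with the product topology. Each $c$ gives a first stage $T_c$ through $a_j=\sum_ic_{ji}e_i$. Let $\mathcal A_0$ be the set of $c$ whose terms are dense in that ball. It is a dense $G_\delta$ subset of $\mathcal A$. By (6), $T_c$ is injective on $L_2(\nu)$ for $c\in\mathcal A_0$.

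For $g\in L_2(\nu)$, let $P(c,g)$ be the distribution given by this first stage and by (4) with $g_0=g$. It satisfies (3). If $c^l\to c$ and $g_l\to g$ in $L_2(\nu)$, then both the densities (7) and the functions $T_{c^l}g_l$ converge uniformly. By Scheffé's lemma, $P(c^l,g_l)\to P(c,g)$ in total variation.

*Proof of part 1.* Suppose $\mathscr F$ is $\|\cdot\|_c$-separable. Write $\mathscr F=\bigcup_rK_r$ with $K_r$ compact and increasing. Replacing $K_r$ by $K_r\cap\{g:|g|\le r\bar g\}$ preserves these properties. Apply theorem 1 with $d$ a metric for $C(\mathcal D)$, $R(g)=\min\{r:g\in K_r\}$, and moment functions $\pm(Y-g(X))\mathbb 1(Z\le z_j)$, where $z_j$ runs over the rational vectors. Condition 1 follows from $\mathbb E\bar g(X)<\infty$ and (3), condition 2 from injectivity, and condition 3 from $\mathbb E(U^2)<\infty$.

Suppose instead that $\mathscr F$ is not separable. It then contains uncountably many functions whose pairwise distances exceed some $2\varepsilon>0$. Fix $c\in\mathcal A_0$. If $\widehat g_n$ were consistent, then for each of these functions $g$ there would be an $n$ at which $\{\|\widehat g_n-g\|_c<\varepsilon\}$ has positive probability under $P(c,g)$. Uncountably many would share the same $n$. This gives uncountably many disjoint sets of positive Lebesgue measure, which is impossible. □

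*Proof of part 2.* Finite dimensional spaces are $\sigma$-compact, so $\mathscr F$ is infinite dimensional. Let $\mathscr F_0$ be its subspace of functions with mean zero. It is also infinite dimensional, and $\psi$ is not identically zero on it. Suppose $\psi(g_0)$ is estimable on $\mathcal P_\nu(\mathscr F)$.

1. **Find the missing points.** Let $\mathcal B$ be the unit ball of $\mathscr H$. For some integer $r$, the set $\mathscr F\cap r\overline{\mathcal B}$ is not $\sigma$-compact. Lemma 1 gives a Cantor set $C\subseteq r\overline{\mathcal B}$ in which $C\setminus\mathscr F$ is countable and dense. Functions in $C$ are bounded by $r\bar g$, so convergence within $C$ implies convergence in $L_2(\nu)$.

2. **Apply lemma 2.** Take $\mathcal X=\mathcal A_0\times(C\cap\mathscr F)$ and $\varepsilon=1$. We obtain a number $t$ and an open set containing $(\mathcal U\cap\mathcal A_0)\times(\mathcal V\cap\mathscr F)$. Here $\mathcal V$ is a nonempty open subset of $C$, and $\mathcal U\subseteq\mathcal A$ restricts each of $c_1,\dots,c_N$ to a nonempty open set and leaves the other terms free.

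3. **Choose the first $N$ terms.** By (6), the functionals $\langle e_i,\cdot\rangle$ separate the points of $\mathscr F_0$. They therefore span an infinite dimensional space of functionals on $\mathscr F_0$. Given $c_1,\dots,c_{j-1}$, the values of $c_j$ for which $\langle a_j,\cdot\rangle$ lies in the span of $\psi,\langle a_1,\cdot\rangle,\dots,\langle a_{j-1},\cdot\rangle$ on $\mathscr F_0$ form a proper subspace of $\ell_1$. Such a subspace has empty interior. So we can choose $c_1,\dots,c_N$, as permitted by $\mathcal U$, such that $\psi,\langle a_1,\cdot\rangle,\dots,\langle a_N,\cdot\rangle$ are linearly independent on $\mathscr F_0$.

4. **Pair a missing point with a distant parameter.** Choose $q\in\mathcal V\setminus\mathscr F$ and $g_l\in\mathcal V\cap\mathscr F$ with $g_l\to q$. Let
   $$L(f)=(\langle1,f\rangle,\langle a_1,f\rangle,\dots,\langle a_N,f\rangle).$$
   The subspace $L(\mathscr F)\subseteq\mathbb R^{N+1}$ is closed, so it contains $L(q)$. By step 3, some $v\in\mathscr F_0$ has $L(v)=0$ and $\psi(v)=1$. Hence there is an $h\in\mathscr F$ with $L(h)=L(q)$ and $\psi(h)=t+2$. Put $y=h-q$. Then $L(y)=0$ and $y\notin\mathscr F$.

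5. **Choose the remaining terms.** Let $c_{N+1},c_{N+2},\dots$ be dense in
   $$\Big\{b\in\ell_1:\|b\|_1<1,\ \sum_ib_i\langle e_i,y\rangle=0\Big\}.$$
   This defines $c\in\mathcal U$ with $T_cy=0$. Suppose $T_cf=0$. Then the functional $b\mapsto\sum_ib_i\langle e_i,f\rangle$ vanishes on the kernel of $b\mapsto\sum_ib_i\langle e_i,y\rangle$, so it is a multiple $\kappa$ of that functional. By (6), $f-\kappa y$ is constant. It has mean zero, so $f=\kappa y$. Since $y\notin\mathscr F$, the operator $T_c$ is injective on $\mathscr F$. Thus $P(c,h)\in\mathcal P_\nu(\mathscr F)$.

6. **Obtain a contradiction.** Choose $c^l\in\mathcal U\cap\mathcal A_0$ with $c^l\to c$. Then $P(c^l,g_l)\to P(c,q)$, and $P(c,q)=P(c,h)$ because $T_cq=T_ch$. Lemma 2 gives $|\psi(h)-t|\le1$, contrary to step 4.

Finally, under any norm the dual of $\mathscr F$ is infinite dimensional. It contains a functional $\psi$ which is not a multiple of the mean, and a consistent $\widehat g_n$ would make $\psi(\widehat g_n)$ consistent. □

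*Verification of table 1.* Assumption 1 follows by applying the Rellich–Kondrachov or Arzelà–Ascoli theorem on closed balls inside $\mathcal D$. Below, $\chi$ is a smooth compactly supported function equal to one near a point $\xi\in\mathcal D$.

In row (1), the space is a separable Hilbert space. By proposition 1 its balls are closed, so it is $\sigma$-compact and its norm is lower semicontinuous.

In row (2), balls are closed by the Arzelà–Ascoli theorem applied to the derivatives of $\mu g$. Let $\mu_c$ be continuous and positive, with $\mu_c/\mu$ tending to zero outside compact subsets of $\mathcal D$. Then $\sup_x|g(x)|\mu_c(x)$ is a separable, lower semicontinuous norm. The Hölder norm is not separable, since the functions $\chi(x)(x_1-t)_+^{m+\alpha}/\mu(x)$, for $t$ near $\xi_1$, are uniformly separated.

In rows (3) and (4), the spaces are Borel subsets of the complete separable spaces $C^m(\mathcal D)$ and $C^\infty(\mathcal D)$. These inject continuously into $C(\mathcal D)$, and such maps preserve Borel sets (Kechris 1995, theorem 15.1). Now consider
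$$\chi(x)\big(1+(x_1-\xi_1)_+^m\big).\tag{8}$$
Its mollifications are smooth, are bounded in $\|\cdot\|_{m,\infty,\mu}$, and converge to it uniformly. But (8) is not $m$ times continuously differentiable. Proposition 1 now gives row (3).

The space in row (4) is complete under its family of norms. If it were $\sigma$-compact, the Baire category theorem would give a compact subset containing a translate of $\{g\in\mathscr F:\|g\|_{m,\infty,\mu}<\delta\}$, for some $m$ and $\delta$. Then $\mathscr F$ would contain a nonzero multiple of (8), which it does not. □

## D Proofs of theorems 4, 5, and 6

*Proof of theorem 4 (Sobolev sup-norm balls).*

1. **Place kinks in disjoint balls.** Choose disjoint closed balls $D_0,D_1,\ldots\subseteq\mathcal D$ such that each compact subset of $\mathcal D$ meets only finitely many, with $D_0$ centered at $x_0$. In each $D_k$, take (8) with $\xi$ the center and $\chi$ supported in the interior. Mollify it, subtract a multiple of a fixed smooth bump supported in $D_k$ away from $\xi$ to make the mean zero, and rescale. This gives smooth functions $u_{k,l}$, supported in $D_k$, with mean zero and $\|u_{k,l}\|_{m,\infty,\mu}\le B/2$. As $l\to\infty$ they converge uniformly to a function $u_k$ which is not $m$ times continuously differentiable in the interior of $D_k$. Also $u_0(x_0)\ne0$.

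   Since $u_k$ is not constant on $D_k$, there is a smooth $\omega_k$, supported in $D_k$, with mean zero and $\langle\omega_k,u_k\rangle=1$. For $k\ge1$ let $v_k=u_{0,l_k}$, where $l_k\to\infty$ so fast that
   $$k\cdot\max_{|\lambda|\le k}\sup|\nabla^\lambda\omega_k|\cdot\sup|v_k-u_0|\le2^{-k}.\tag{9}$$

2. **Define the first stage.** With $e_i$ as in appendix C, let
   $$\tilde e_i=e_i-\sum_{k\ge0}\langle e_i,u_k\rangle\omega_k,\qquad a_i=\tilde e_i+\sum_{k\ge1}k\langle\tilde e_i,v_k-u_0\rangle\omega_k.$$
   The first sum is finite, and $\tilde e_i$ is orthogonal to every $u_k$. By (9), $a_i$ has bounded derivatives of every order. It has mean zero. Use in (7) positive multiples of the $a_i$ whose derivatives of orders $0,\dots,i$ are bounded by one.

   For $k\ge1$ we have $\langle a_i,v_k\rangle=\langle\tilde e_i,v_k\rangle$ and $\langle a_i,u_k\rangle=k\langle\tilde e_i,v_k\rangle$. Both $v_k$ and $u_k$ have mean zero. Therefore
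   $$Tv_k=Tu_k/k.\tag{10}$$

3. **Identification.** Let $f\in L_2(\nu)$ be $m$ times continuously differentiable, with $Tf=0$. Put
   $$\tilde f=f+\sum_{k\ge1}k\langle\omega_k,f\rangle(v_k-u_0).$$
   The series converges uniformly by (9), and $\tilde f=f$ outside $D_0$. For every $i$,
   $$0=\langle a_i,f\rangle=\langle\tilde e_i,\tilde f\rangle=\Big\langle e_i,\ \tilde f-\sum_{k\ge0}\langle\omega_k,\tilde f\rangle u_k\Big\rangle.$$
   By (6), $\tilde f-\sum_k\langle\omega_k,\tilde f\rangle u_k$ is constant. On $D_k$ with $k\ge1$, this says that $f-\langle\omega_k,f\rangle u_k$ is constant. The kink in $u_k$ forces $\langle\omega_k,f\rangle=0$. Hence $\tilde f=f$, and the same argument applies on $D_0$. So $f$ is constant. It has mean zero, so $f=0$.

4. **Inestimability.** Suppose $g_0(x_0)$ is estimable. Apply lemma 2 with $\mathcal X=\{g\in\mathscr H:\|g\|_{m,\infty,\mu}<B/2\}$ under the strong norm, and $\varepsilon=|u_0(x_0)|/4$. Fix $g\in\mathcal O$. For large $k$ we have $g+u_{k,l}/k\in\mathcal O$ for all $l$. By (10), the corresponding distributions converge as $l\to\infty$ to the one generated by $g+v_k\in\Theta$. So $g(x_0)$ and $g(x_0)+v_k(x_0)$ are both within $\varepsilon$ of $t$. This gives $|v_k(x_0)|\le|u_0(x_0)|/2$ for all large $k$, which contradicts $v_k\to u_0$. □

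*Proof of theorem 5 (Intersections).* Suppose $N_k=\{0\}$. The space $\mathscr H_k$ satisfies assumption 1, with envelope at most a constant times $\bar g$. So the model is contained in $\mathcal P(\mathscr H_k)$. Proposition 1 and part 1 of theorem 3 give an estimator which is consistent in $\|\cdot\|_k$, and hence in $\|\cdot\|_1$.

For the negative statements, let $\psi$ be either $\|\cdot\|_1$ or the given linear functional. Suppose that $\psi$ is not identically zero on any $N_k$ and that $\psi(g_0)$ is estimable. For $g\in\mathscr H_1$, let $P_g$ be the distribution given by the fixed first stage and (4) with $g_0=g$. The total variation distance between $P_g$ and $P_{g'}$ is at most a constant times $\mathbb E|T(g-g')(Z)|\le\|g-g'\|_1\mathbb E\bar g(X)$.

The norms $\|\cdot\|_k$ make $\mathscr F$ completely metrizable. Apply lemma 2 with $\mathcal X=\mathscr F$ and $\varepsilon=1$. The resulting open set contains $\{g+f:f\in\mathscr F,\|f\|_k<\delta\}$ for some $g$, $k$, and $\delta$.

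By scaling, choose $y\in N_k$ with $|\psi(g+y)-t|>1$. By density and continuity, choose $h\in\mathscr F$ with $\|h-y\|_k<\delta$ and $|\psi(g+h)-t|>1$. Finally, choose $f_l\in\mathscr F$ converging to $h-y$ in $\mathscr H_k$. Then $g+f_l$ eventually lies in the open set, and $P_{g+f_l}\to P_{g+h-y}=P_{g+h}$. Lemma 2 gives $|\psi(g+h)-t|\le1$, a contradiction. □

*Proof of theorem 6 (Unspecified weights).* Let $b_k=a_0/(2k)$ and let $\mathscr H_k=\mathscr W_{1,2,\mu_k}$ with $\mu_k(x)=e^{-2b_k|x|}$. The Sobolev inequality on unit intervals gives $|g(x)|\le C_ke^{b_k|x|}\|g\|_k$. So the envelope of $\mathscr H_1$ satisfies $\mathbb E\bar g(X)^2<\infty$. For $g\in\mathscr H_1$, the function $Tg(z)=\mathbb Eg(z+V)$ is continuous. It therefore vanishes almost surely only if it vanishes everywhere.

We claim that $\mathscr F_{\rm sub}=\bigcap_k\mathscr H_k$. A subexponential weight is bounded below by a multiple of each $\mu_k$, which gives one inclusion. For the other, let $g$ be in the intersection. Choose $r_k\uparrow\infty$ with
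$$\int_{|x|>r_k}(g^2+g'^2)e^{-2b_k|x|}dx\le2^{-k}.$$
Choose a positive continuous function $\beta(r)\to0$ with $\beta(r)\ge2b_k$ on $[r_k,r_{k+1}]$. Then $\mu(x)=e^{-\beta(|x|)|x|}$ is subexponential and $g\in\mathscr W_{1,2,\mu}$. This proves the claim. The intersection is dense in each $\mathscr H_k$, because it contains the smooth compactly supported functions.

1. If $M(it)=0$ for a real $t$, then $\cos(tx)$ is a nonzero element of $\mathscr F_{\rm sub}$ annihilated by $T$. If there is no such $t$, lemma 3 with $a=0$ gives injectivity.

2. The space $\mathscr W_{1,2,\mu}$ is contained in $\mathscr F_{\rm sub}$ and embeds continuously in $\mathscr H_1$. So $T$ is injective on it and its envelope is integrable. Row (1) of table 1 applies.

3. If $M$ has no zero in a strip, lemma 3 with $a=b_k$ gives $N_k=\{0\}$ for large $k$. Part 1 of theorem 5 then gives consistency in $\|\cdot\|_1$, and hence in $C(\mathbb R)$. Otherwise, for each $k$ there is a zero $s$ of $M$ with $|\operatorname{Re}s|<b_k$. The function $y(x)=\operatorname{Re}e^{s(x-x_0)}$ belongs to $N_k$ and has $y(x_0)=1$. Part 2 of theorem 5, with $\psi(g)=g(x_0)$, completes the proof. □
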